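# Barycentric rational collocation with summation by parts: stability at every order for a class of evolutionary PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all barycentric rational interpolants, on grids containing both endpoints, whose differentiation matrix sums by parts in a diagonal norm. Their weights, which are in general complex, arise from writing the remainder of a positive quadrature rule as a squared modulus. We construct such weights, with unlimited order of accuracy, on every sufficiently fine quasi-uniform grid. For parabolic and hyperbolic Dirichlet problems on a rectangle with a uniformly elliptic variable-coefficient operator, the resulting divergence-form collocation method is energy stable. With one set of weights, its error is $O(h^{s-2})$ for $C^s$ solutions and $C^{s-1}$ leading coefficients, for every integer $s\ge3$, and this order is optimal. For analytic solutions and coefficients the error is $O(e^{-c/\sqrt h})$. In contrast, Floater–Hormann collocation at equispaced nodes is unstable for the heat and wave equations for all sufficiently large blending degrees.

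**Key words.** evolutionary PDEs; barycentric rational interpolation; collocation method; summation by parts; spectral factorization.

**MSC codes.** 65M70, 65M12, 65D25, 41A20

## 1. Introduction

We consider the initial-boundary value problem

$$
\begin{cases}
\beta_1u_{tt}+\beta_2u_t+\mathcal Lu=f & \text{in }(0,T]\times\Omega,\\
u(0,\cdot)=\alpha_0,\quad u_t(0,\cdot)=\alpha_1\ \ (\text{if }\beta_1\neq0),\\
u\text{ prescribed on }\partial\Omega,
\end{cases}\tag{1.1}
$$

where $\Omega$ is a rectangle, normalized to $(-1,1)^2$, and
$$\mathcal Lu=a_1u_{xx}+a_2u_{xy}+a_3u_{yy}+a_4u_x+a_5u_y+a_6u.$$
The $a_i$ are real continuous functions on $\overline\Omega$. We assume that
$$A=-\begin{pmatrix}a_1&a_2/2\\a_2/2&a_3\end{pmatrix}$$
is of class $C^1$ and uniformly positive definite, and that the real constants $\beta_1,\beta_2$ satisfy either $\beta_1=0<\beta_2$ or $\beta_1>0$. The first case contains the heat and advection-diffusion equations, and the second contains the wave and telegraph equations.

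Barycentric rational interpolants (BRIs) give collocation methods with explicit matrices on any grid [1, 18]. The Floater–Hormann weights [4] are popular at equispaced nodes, because they produce no real poles and their order grows with a blending degree $d$. Derivative estimates are given in [2], and applications to PDEs include [12, 13]. In particular, Luo, Gu, Carpentieri and Guo [13] combine these weights with Bernoulli polynomials in time to solve (1.1), and obtain a spatial truncation error $O(h^{d-1})$. This suggests that BRI collocation on a uniform grid can have as high an order as one wishes. Such a conclusion also needs stability, which is not addressed in [13].

The usual route to stability is the summation-by-parts (SBP) property of Kreiss and Scherer [11]. Polynomial collocation has this property in a diagonal norm at the Legendre–Lobatto nodes [5], where the squared barycentric weights are proportional to the quadrature weights [19]. On other grids, a diagonal-norm SBP matrix that is exact on a given function space exists when there is a suitable positive quadrature rule [6, 8]. With least-squares rules [9], this already yields SBP matrices of degree about $\sqrt n$ on $n+1$ equispaced nodes. These matrices are obtained from a linear system in about $n^2/2$ unknowns, and the construction supplies no underlying BRI, whose matrix has only $n$ free parameters. Optimal nodes for a given space are studied in [7]. Here the nodes are given, and we look for the interpolant.

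We show that BRI collocation can be stable at every order once complex weights are admitted. The results are as follows.

- **(a1)** On any grid containing the endpoints, a BRI has the diagonal-norm SBP property exactly when the squared modulus of its suitably scaled denominator is a quadrature remainder. It then has no poles in the interval (Theorem 3.1).
- **(a2)** Every sufficiently fine quasi-uniform grid carries such a BRI whose differentiation matrix has norm $O(1/h)$. Its error is $O(h^{s-1})$ on $C^s$ for all $s$ simultaneously, and root-exponentially small on analytic functions (Theorem 3.3).
- **(a3)** Collocation of (1.1) in divergence form with these weights is stable, mixed derivatives included. It converges with the optimal order $h^{s-2}$ when $u\in C^s$ and $A\in C^{s-1}$, and root-exponentially when both are analytic (Theorem 4.1, Proposition 4.2). For homogeneous boundary data, the same rates hold when a BRI is also used in time (Theorem 4.4).
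- **(a4)** The Floater–Hormann weights cannot do this. For all sufficiently large $d$, and on every equispaced grid, the semidiscrete heat equation has solutions growing at least like $\exp(t\log^2d/h^2)$ (Theorem 5.1).

To our knowledge, (a3) is the first stability and convergence theorem of unlimited order for BRI collocation of (1.1) at equispaced nodes.

Section 2 collects notation and standard estimates. Section 3 characterizes and constructs the weights, and Section 4 applies them to (1.1). Section 5 treats the Floater–Hormann weights, and Section 6 contains conclusions.

## 2. Preliminaries

Let $I=[-1,1]$ and $-1=x_0<\dots<x_n=1$. For $0<\theta\le1$, we call this a *$(\theta,h)$-grid* if $\theta h\le x_{j+1}-x_j\le h$ for all $j$. Given nonzero complex weights $w_j$, put
$$b(z)=\sum_{j=0}^n\frac{w_j}{z-x_j},\qquad \varphi_j(z)=\frac{w_j}{(z-x_j)b(z)}.$$
The BRI of $f$ is $r=\sum_j f(x_j)\varphi_j$, and
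$$f(x)-r(x)=\frac1{b(x)}\sum_jw_j\frac{f(x)-f(x_j)}{x-x_j}.\tag{2.1}$$
Its differentiation matrix $D_{ij}=\varphi_j'(x_i)$ is given by [18]
$$D_{ij}=\frac{w_j/w_i}{x_i-x_j}\quad(i\ne j),\qquad D_{ii}=-\sum_{j\ne i}D_{ij}.$$
Let $W=\operatorname{diag}(w_j)$, and let $H$ have entries $1/(x_i-x_j)$ off the diagonal and $0$ on it. Then
$$WDW^{-1}=H+\operatorname{diag}(D_{jj}),\qquad b(z)=\frac{w_j}{z-x_j}-w_jD_{jj}+O(z-x_j).\tag{2.2}$$

Let $M=\operatorname{diag}(\mu_j)$ with $\mu_j>0$. Write $\langle u,v\rangle=v^*Mu$ and $\|v\|^2=\langle v,v\rangle$. Inside this norm, a function stands for its vector of nodal values. The matrix $D$ is *SBP with norm $M$* if
$$MD+D^*M=\operatorname{diag}(-1,0,\dots,0,1).\tag{2.3}$$

**Proposition 2.1** (Montgomery and Vaughan [15]). *If the nodes are at least $\Delta$ apart, then $\|H\|_2\le\pi/\Delta$, and for every bounded interval $J$,*
$$\int_J\Big|\sum_jc_je^{-ix_j\xi}\Big|^2d\xi\le\Big(|J|+\frac{2\pi}\Delta\Big)\sum_j|c_j|^2.$$

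In Sections 2 and 3, $c$ and $C$ denote positive constants that depend only on $\theta$ and on their subscripts. The symbol $\asymp$ denotes a two-sided bound with such constants. Put $\delta(z)=\operatorname{dist}(z,I)$ and $\Gamma_y=\{z:\delta(z)=y\}$. For $a>1$ and $t\in I$ we have the elementary bounds
$$\int_{\Gamma_y}\frac{|dz|}{|z-t|^a}\le C_ay^{1-a},\qquad \int_I\frac{dt}{|z-t|^a}\le C_a\delta(z)^{1-a},\qquad \sum_j\frac1{|z-x_j|^2}\le\frac C{hy}.\tag{2.4}$$
The last one holds on a $(\theta,h)$-grid whenever $\min_j|z-x_j|\ge y\ge\theta h/8$.

Let $\mathcal G=(\mathbb C\cup\{\infty\})\setminus I$, and let $\psi$ be the conformal map of $\mathcal G$ onto the unit disc with $z=(\psi+1/\psi)/2$. Put $\rho(z)=|z^2-1|^{1/2}$, so that $|1-\psi^2|=2|\psi|\rho$ and $|\psi'|=|\psi|/\rho$.

**Proposition 2.2.** *We have $|\psi|\le(1+\delta)^{-1}$ on $\mathcal G$. Where $\delta\le1$, we have $|\psi|\asymp1$ and*
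$$1-|\psi|^2\asymp\frac\delta\rho\le\sqrt\delta,\qquad \frac{|\psi'|}{1-|\psi|^2}\asymp\frac1\delta.$$

*Proof.* Write $z=\cosh(\alpha+i\vartheta)$ with $\alpha>0$, so that $|\psi|=e^{-\alpha}$. Then $\delta\le|z-\cos\vartheta|\le\sinh\alpha\le e^\alpha-1$. If $\delta\le1$, then $\alpha$ is bounded, $\rho^2=\sinh^2\alpha+\sin^2\vartheta$, and
$$\delta\asymp\sinh\alpha\,|\sin\vartheta|+(\cosh\alpha\,|\cos\vartheta|-1)_+\asymp\alpha(\alpha+|\sin\vartheta|)\asymp\alpha\rho.$$
Finally, $\rho^2=|z-1||z+1|\ge\delta$. ∎

For $\zeta\in\mathcal G$ we use the Blaschke factor
$$B_\zeta(z)=\frac{\psi(z)-\psi(\zeta)}{1-\overline{\psi(\zeta)}\psi(z)}.$$
It has a single zero, at $\zeta$, and boundary values of modulus one on both sides of $I$. Its modulus is the hyperbolic tangent of the distance from $z$ to $\zeta$ in the metric $|\psi'||dz|/(1-|\psi|^2)$.

## 3. Barycentric rational matrices with the SBP property

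### 3.1. Characterization by quadrature remainders

For positive numbers $\mu_j$, let $R$ be the error of the corresponding quadrature rule on the function $t\mapsto(z-t)^{-2}$:
$$R(z)=\sum_j\frac{\mu_j}{(z-x_j)^2}-\int_I\frac{dt}{(z-t)^2}=\sum_j\frac{\mu_j}{(z-x_j)^2}+\frac1{z+1}-\frac1{z-1}.\tag{3.1}$$
The last expression defines $R$ on $I$ as well. We write $b^*(z)=\overline{b(\bar z)}$. For a multiset $Z$, the symbol $kZ$ means that all multiplicities are multiplied by $k$. Zeros and poles are always counted with multiplicity.

**Theorem 3.1.** *Let $-1=x_0<\dots<x_n=1$ and $\mu_j>0$ be arbitrary.*

1. *The matrix $D$ is SBP with norm $M$ if and only if $bb^*=R$ after multiplying $w$ by a positive constant. In that case $|w_j|^2=\mu_j$, the BRI has no poles in $I$, and*
$$\sum_j|\varphi_j(x)|^2\le1,\qquad x\in I.\tag{3.2}$$
2. *Such weights exist if and only if $R\ge0$ on $\mathbb R\setminus I$.*
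3. *Suppose that $R\ge0$ on $\mathbb R\setminus I$ and that $R$ vanishes on $2Z$, where $Z$ is a conjugation-invariant multiset in $(\mathbb C\setminus\mathbb R)\cup\{\infty\}$. Then $b$ can be chosen to vanish on $Z$.*

*Proof.* For $i\ne j$,
$$(MD+D^*M)_{ij}=\frac{\bar w_iw_j}{x_i-x_j}\Big(\frac{\mu_i}{|w_i|^2}-\frac{\mu_j}{|w_j|^2}\Big).$$
So the off-diagonal part of (2.3) says that $|w_j|^2=\mu_j$ after scaling. By (2.2), the partial fraction expansion of $bb^*$ is
$$b(z)b^*(z)=\sum_j\Big(\frac{|w_j|^2}{(z-x_j)^2}-\frac{2|w_j|^2\operatorname{Re}D_{jj}}{z-x_j}\Big).$$
Compare this with (3.1). Equality of the double-pole terms is the off-diagonal part of (2.3), and equality of the residues is its diagonal part. Between the nodes we then have
$$|b(x)|^2=\sum_j\frac{|w_j|^2}{(x-x_j)^2}+\frac2{1-x^2}.$$
This excludes zeros of $b$ and gives (3.2).

The condition in part 2 is clearly necessary. If it holds, let $\ell(z)=\prod_j(z-x_j)$. Then $Q=\ell^2R$ is a polynomial of degree at most $2n$ that is nonnegative on $\mathbb R$ and positive at the nodes. Take one zero from each conjugate pair and half of each real zero. This gives the Fejér–Riesz factorization $Q=qq^*$ with $\deg q\le n$. Now $b=q/\ell$ has nonzero residues $w_j=q(x_j)/\ell'(x_j)$ and satisfies $bb^*=R$.

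For part 3, let $p$ be the real monic polynomial whose zeros are the finite points of $Z$. Factorize $Q/p^2=q_1q_1^*$ and take $q=pq_1$. At infinity, the order of vanishing of $b$ is automatically half that of $R$. ∎

**Remark 3.2.** For the Lobatto rule, $Q$ is constant. One then recovers polynomial interpolation, the weight identity of [19], and, in (3.2), Fejér's inequality [3]. Real weights require $Q$ to be a perfect square, whereas complex weights require only $Q\ge0$. For example, on four equispaced nodes the rule $\mu=(1,3,3,1)/4$ gives $Q=\frac{16}{81}(3z^2+1)$ and
$$w=\tfrac14\big(\sqrt3-i,\ -\sqrt3+3i,\ -\sqrt3-3i,\ \sqrt3+i\big).$$

The rest of this section proves the following result.

**Theorem 3.3.** *For each $0<\theta\le1$ there is $h_0>0$ such that every $(\theta,h)$-grid with $h\le h_0$ carries complex weights with the following properties.*

1. *$D$ is SBP with $\mu_j=|w_j|^2\in[\theta h/8,3h]$ and $\sum_j\mu_j=2$. The BRI has no poles in $I$, satisfies (3.2), and reproduces all polynomials of degree at most $ch^{-1/2}$.*
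2. *$\|Dv\|\le Ch^{-1}\|v\|$ for all $v$.*
3. *$\|Df-f'\|\le C_sh^{s-1}\|f\|_{C^s(I)}$ for every integer $s\ge1$ and every $f\in C^s(I)$.*
4. *If $0<y\le1$ and $f$ is analytic on and inside $\Gamma_y$, then $\|Df-f'\|\le C_ye^{-c_y/\sqrt h}\max_{\Gamma_y}|f|$.*

Accuracy will follow if $b$ is small away from $I$. We therefore prescribe a set $Z$ of zeros for $b$, and construct a positive rule whose remainder vanishes on $2Z$ and is nonnegative on the real line.

### 3.2. The prescribed zeros

Let $0<\varepsilon\le1/8$, $m=\lceil\varepsilon^{-1/2}\rceil\ge3$ and $y_k=2^k\varepsilon$. The multiset $Z$ consists of

- the point $\infty$, with multiplicity $m$;
- for each $k\ge3$ with $y_k\le1$, the *level-$k$ points* $t\pm iy_k$, $t\in I\cap y_k\mathbb Z$, each with multiplicity $k^2$.

Put $B=\prod_{\zeta\in Z}B_\zeta$. Then $|B|\le1$ and $B^*=B$. In particular, $B$ is real on $\mathbb R\setminus I$. The constants in this subsection do not depend on $\varepsilon$.

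**Lemma 3.4.**

1. *$|B|\ge c$ where $\delta\le\varepsilon$.*
2. *$|B|\le(1+\delta)^{-m}$ on $\mathcal G$.*
3. *For every $s>0$, $|B|\le C_s(\varepsilon/\delta)^s$ where $\delta\le1$. For $s=2$ this holds on all of $\mathcal G$.*

*Proof.* Let $\delta(z)\le\varepsilon$, let $\zeta$ be a level-$k$ point, and put $y=y_k$ and $\Delta=|\psi(z)-\psi(\zeta)|$. We have
$$|z-\zeta|=\frac{\Delta\,|1-\psi(z)\psi(\zeta)|}{2|\psi(z)\psi(\zeta)|},\qquad |1-\psi(z)\psi(\zeta)|\le2\min\{\rho(z),\rho(\zeta)\}+\Delta.$$
Consequently
$$\frac1{\Delta^2}\le C\Big(\frac{\rho(z)\rho(\zeta)}{|z-\zeta|^2}+\frac1{|z-\zeta|}\Big).$$
Since $|B_\zeta(z)|^{-2}=1+(1-|\psi(z)|^2)(1-|\psi(\zeta)|^2)/\Delta^2$, Proposition 2.2 gives
$$-\log|B_\zeta(z)|\le C\Big(\frac{\varepsilon y}{|z-\zeta|^2}+\frac{\sqrt\varepsilon\,y}{\rho(\zeta)|z-\zeta|}\Big).$$
By Young's inequality,
$$\frac1{\rho(\zeta)|z-\zeta|}\le|\zeta-1|^{-3/2}+|\zeta+1|^{-3/2}+|\zeta-z|^{-3/2}.$$
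If $|\operatorname{Im}p|\le y/2$ and $a>1$, the sum of $|\zeta-p|^{-a}$ over the distinct level-$k$ points is at most $C_ay^{-a}$. Level $k$ therefore contributes at most $Ck^2\sqrt{\varepsilon/y}=Ck^22^{-k/2}$ to $-\log|B(z)|$. The point $\infty$ contributes $-m\log|\psi(z)|\le Cm\sqrt\varepsilon\le C$. Summation proves part 1.

Part 2 follows from $|B|\le|\psi|^m$.

Part 3 is trivial when $\delta(z)<8\varepsilon$. If $8\varepsilon\le\delta(z)\le1$, choose $k$ with $y_k\le\delta(z)<2y_k$. Move from $z$ straight to $\Gamma_{y_k}$, and then along that curve to the nearest level-$k$ point $\zeta$. This path has length $O(y_k)$, so its hyperbolic length is bounded by Proposition 2.2. Hence $|B_\zeta(z)|\le1-c$, and
$$|B(z)|\le(1-c)^{k^2}\le C_s2^{-ks}.$$
For $\delta\ge1$, part 2 gives $|B|\le2^{2-m}\delta^{-2}\le C\varepsilon^2\delta^{-2}$. ∎

Let $U$ be the space of rational functions whose poles, including that at $\infty$, are contained in $3Z$. It satisfies a Markov inequality in $L^1$.

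**Lemma 3.5.** *For $f\in U$ we have $\int_I|f''|\le C\varepsilon^{-2}\int_I|f|$.*

*Proof.* Fix $z\in\Gamma_\varepsilon$. The function
$$\zeta\mapsto\frac{f(\zeta)B(\zeta)^3B_z(\zeta)}{(\zeta-z)^2}$$
is $O(\zeta^{-2})$ at infinity and is analytic in $\mathcal G$, except for at most a simple pole at $z$. The residue theorem gives
$$|f(z)|\,|B(z)|^3\,|B_z'(z)|\le\frac1\pi\int_I\frac{|f(t)|}{|t-z|^2}\,dt.$$
Here $|B(z)|\ge c$, and $|B_z'(z)|\ge c/\varepsilon$ by Proposition 2.2. Integrating over $z$ and using (2.4), we obtain $\int_{\Gamma_\varepsilon}|f||dz|\le C\int_I|f|$. Cauchy's formula for $f''$ and (2.4) give $\int_I|f''|\le C\varepsilon^{-2}\int_{\Gamma_\varepsilon}|f||dz|$. ∎

The next lemma will fix the sign of the remainder.

**Lemma 3.6.** *There are an absolute constant $\kappa>0$ and a continuous function $\sigma:I\to[1/2,3/2]$ such that*
$$\int_I\frac{\sigma(t)-1}{(z-t)^2}\,dt=\frac\kappa\varepsilon B(z)^2,\qquad z\in\mathcal G.$$

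*Proof.* Since $B^2=O(z^{-6})$ at infinity, $S(z)=\varepsilon^{-1}\int_z^\infty B^2$ is single-valued and analytic in $\mathcal G$, with $S(\infty)=0$ and $S^*=S$. Integrate along the ray from $z$ that points away from the nearest point of $I$. On this ray $\delta$ grows at unit speed, so Lemma 3.4 gives
$$|S(z)|\le\varepsilon^{-1}\int_0^\infty\min\{1,C\varepsilon^2r^{-2}\}^2\,dr\le C.$$
As $S'$ is bounded, $S$ has continuous boundary values $S_+$ and $\overline{S_+}$ on the upper and lower sides of $I$. Cauchy's formula gives
$$S(z)=-\frac1\pi\int_I\frac{\operatorname{Im}S_+(t)}{z-t}\,dt.$$
Differentiate this identity and take $\sigma=1-(\kappa/\pi)\operatorname{Im}S_+$ with $\kappa$ small. ∎

### 3.3. A positive rule with nonnegative remainder

We now take $\varepsilon=Lh$. The use of the Hahn–Banach theorem in the following proof is a known device for producing positive quadrature weights; see [14].

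**Lemma 3.7.** *There is $L\ge1$, depending only on $\theta$, with the following property. Every $(\theta,h)$-grid with $h\le1/(8L)$ carries weights $\mu_j\in[\theta h/8,3h]$ such that $R$ vanishes on $2Z$ and $R\ge0$ on $\mathbb R\setminus I$.*

*Proof.* In this proof the constants do not depend on $L$. Let $\Pi$ denote piecewise linear interpolation on the grid, and define $\tau_j$ by
$$\sum_j\tau_jf(x_j)=\int_I\sigma\,\Pi f.$$
Then $\theta h/4\le\tau_j\le3h/2$. We use the standard bound $\int_I|f-\Pi f|\le h^2\int_I|f''|$.

*The weights.* For $f\in U$, Lemma 3.5 gives $\int_I|f-\Pi f|\le CL^{-2}\int_I|f|$. For large $L$ it follows that $\int_I|f|\le2\int_I|\Pi f|\le4\sum_j\tau_j|f(x_j)|$, and hence
$$\Big|\int_I\sigma(f-\Pi f)\Big|\le CL^{-2}\sum_j\tau_j|f(x_j)|.$$
Apply the Hahn–Banach theorem to the nodal vectors of the real functions in $U$. These functions span $U$. We obtain real numbers $\nu_j$ with $|\nu_j|\le CL^{-2}\tau_j$ such that $\mu_j=\tau_j+\nu_j$ satisfies
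$$\sum_j\mu_jf(x_j)=\int_I\sigma f,\qquad f\in U.\tag{3.3}$$
For large $L$ we have $|\nu_j|\le\tau_j/2$, which gives the bounds on $\mu_j$.

*The zeros.* Put $F_z(t)=(z-t)^{-2}$. By Lemma 3.6,
$$R=R_1+\frac\kappa\varepsilon B^2,$$
where
$$R_1(z)=\sum_j\mu_jF_z(x_j)-\int_I\sigma F_z=\int_I\sigma(\Pi F_z-F_z)+\sum_j\nu_jF_z(x_j).\tag{3.4}$$
If a finite point $\zeta\in Z$ has multiplicity $r$, then $(\zeta-t)^{-i}\in U$ for $2\le i\le2r+1$. The space $U$ also contains the polynomials of degree at most $3m$. By (3.3), $R_1$ vanishes on $2Z$, and therefore so does $R$.

*The sign.* By (3.4) and (2.4), on $\Gamma_\varepsilon$ we have
$$|R_1|\le Ch^2\varepsilon^{-3}+CL^{-2}\varepsilon^{-1}\le CL^{-2}\varepsilon^{-1}.$$
The function $R_1/B^2$ is analytic in $\mathcal G$, and $|B|\ge c$ on $\Gamma_\varepsilon$. The maximum principle gives $|R_1|\le CL^{-2}\varepsilon^{-1}|B|^2$ wherever $\delta\ge\varepsilon$. For large $L$, this proves $R(x)\ge0$ for real $x$ with $\delta(x)\ge\varepsilon$.

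Next let $x$ be real with $\theta h/8\le\delta(x)\le\varepsilon$. The function $F_x$ is convex on $I$, so $\Pi F_x\ge F_x$. By (3.4), (2.4) and Lemma 3.4,
$$R(x)\ge\frac c\varepsilon-\frac C{L^2h}=\frac1\varepsilon\Big(c-\frac CL\Big),$$
which is positive for large $L$.

Finally, if $0<\delta(x)\le\theta h/8$, the term of the nearest endpoint in (3.1) gives
$$R(x)\ge\frac{\theta h}{8\delta(x)^2}-\frac1{\delta(x)}\ge0.\qquad∎$$

### 3.4. Proof of Theorem 3.3

Fix $L$ as in Lemma 3.7 and put $h_0=1/(8L)$. Theorem 3.1 gives weights with $bb^*=R$ such that $b$ vanishes on $Z$. In particular $b=O(z^{-m})$ at infinity, so $\sum_jw_jx_j^k=0$ for $k\le m-2$. By (2.1), the BRI reproduces polynomials of degree at most $m-1$. Also $R=O(z^{-6})$, which forces $\sum_j\mu_j=2$. This proves part 1.

*The norm of $D$.* Choose $\xi_j=x_j\pm\theta h/2$ in $I$. Then $|b(\xi_j)|^2=R(\xi_j)\le C/h$. The function $b(z)-w_j/(z-x_j)$ is $O(h^{-1/2})$ at $\xi_j$, and its derivative is $O(h^{-3/2})$ between $\xi_j$ and $x_j$. Its value $-w_jD_{jj}$ at $x_j$ is therefore $O(h^{-1/2})$, so $|D_{jj}|\le C/h$. Since $\|v\|=\|Wv\|_2$, part 2 follows from (2.2) and Proposition 2.1.

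*Decay of $b$.* Each point of $\Gamma_\varepsilon$ can be joined to some $\xi_j$ by a path of length at most $Ch$ that stays at least $\theta h/2$ from the nodes. On such a path $|b'|\le Ch^{-3/2}$. Hence $|b|\le Ch^{-1/2}$ on $\Gamma_\varepsilon$. The maximum principle for $b/B$ gives
$$|b(z)|\le Ch^{-1/2}|B(z)|,\qquad\delta(z)\ge\varepsilon.\tag{3.5}$$

*Analytic functions.* Let $\varepsilon\le y\le1$, and let $g$ be analytic on and inside $\Gamma_y$. By (2.2) and the residue theorem,
$$w_j\big(g'(x_j)-(Dg)_j\big)=\frac1{2\pi i}\oint_{\Gamma_y}\frac{b(z)g(z)}{z-x_j}\,dz.\tag{3.6}$$
If $\sum_j|c_j|^2=1$, then
$$\int_{\Gamma_y}\Big|\sum_j\frac{c_j}{z-x_j}\Big|^2|dz|\le\frac Ch.\tag{3.7}$$
On the two semicircles of $\Gamma_y$, this follows from the Cauchy–Schwarz inequality and (2.4). By Plancherel's theorem, the integral over the whole line $\operatorname{Im}z=y$ equals
$$2\pi\int_0^\infty e^{-2y\xi}\Big|\sum_jc_je^{-ix_j\xi}\Big|^2d\xi.$$
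Since $y\ge h$, Proposition 2.1 on consecutive intervals of length $1/h$ bounds this by $C/h$. The lower line is treated in the same way.

Pairing (3.6) with $(c_j)$ and using (3.5) and (3.7), we find
$$\|Dg-g'\|\le Ch^{-1}\max_{\Gamma_y}|Bg|.\tag{3.8}$$
Since $|B|\le(1+y)^{-m}$ on $\Gamma_y$, this proves part 4 when $\varepsilon\le y$. When $\varepsilon>y$, we have $h>y/L$, and part 4 follows from part 2 and Cauchy's estimate.

*Finite smoothness.* Let $\|f\|_{C^s(I)}=1$, and extend $f$ to a compactly supported function on $\mathbb R$ with $C^s$ norm at most $C_s$. Let $\chi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Let $K$ be the largest index with $y_K\le1$, and put
$$f_k=f*y_k^{-1}\chi(\cdot/y_k),\qquad0\le k\le K.$$
Taylor's formula gives $\|f-f_k\|_\infty\le C_sy_k^s$ and $\|f'-f_0'\|_\infty\le C_s\varepsilon^{s-1}$. By part 2, the function $f-f_0$ contributes at most $C_sh^{s-1}$ to $\|Df-f'\|$.

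Write $f_0=\sum_{k=0}^Kg_k$, where $g_k=f_k-f_{k+1}$ for $k<K$ and $g_K=f_K$. Each $g_k$ is entire of exponential type at most $1/y_k$ and is bounded by $C_sy_k^s$ on $\mathbb R$. The same bound, multiplied by $e$, then holds for $|\operatorname{Im}z|\le y_k$. By (3.8) and Lemma 3.4 with exponent $s+1$,
$$\|Dg_k-g_k'\|\le C_sh^{-1}y_k^s\,2^{-k(s+1)}\le C_sh^{s-1}2^{-k}.$$
Summation over $k$ proves part 3. ∎

**Remark 3.8.** The estimates hold for functions with values in a finite-dimensional Hilbert space, with constants independent of that space. Indeed, part 2 and (3.7) apply componentwise in an orthonormal basis, and the rest of the proof is unchanged.

**Remark 3.9.** The matrix $\operatorname{Re}D$ also satisfies (2.3) and parts 2–4. It differentiates the real rational interpolant $\sum_jf(x_j)\operatorname{Re}\varphi_j(x)$, and it can replace $D$ throughout Section 4. On a uniform grid $H$ is a Toeplitz matrix, so either matrix can be applied in $O(n\log n)$ operations once the weights are known.

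## 4. The collocation method for evolutionary PDEs

### 4.1. Discretization in space

We write the operator in divergence form,
$$\mathcal Lu=-\nabla\cdot(A\nabla u)+\mathbf c\cdot\nabla u+a_6u,\qquad\mathbf c=(a_4,a_5)+\operatorname{div}A.$$
In each direction take a $(\theta,h)$-grid with $h\le h_0$ and the weights of Theorem 3.3. Let $\nabla_h$ act by $D$ along the grid lines. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now refer to the product quadrature weights. Define
$$\mathcal L_hv=-\nabla_h\cdot(A\nabla_hv)+\mathbf c\cdot\nabla_hv+a_6v,$$
where the coefficients act by their nodal values. Thus both the solution and its flux are represented by BRIs. The method is
$$\beta_1v_{tt}+\beta_2v_t+\mathcal L_hv=f\quad\text{at the interior nodes},\tag{4.1}$$
with the initial and boundary data imposed at the nodes.

Let $V_h$ be the space of grid functions that vanish at the boundary nodes. For $v(t)\in V_h$, we define a state $Y$ and its energy norm as follows.

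- *Case 1: $\beta_1=0<\beta_2$.* Here $Y=v$ and $\|Y\|_E=\|v\|$.
- *Case 2: $\beta_1>0$.* Here $Y=(v,p)$ with $p=v_t$, and $\|Y\|_E^2=\langle A\nabla_hv,\nabla_hv\rangle+\|v\|^2+\beta_1\|p\|^2$.

For zero boundary data, (4.1) takes the form $Y'=GY+F$ with $\|F\|_E\le C\|f\|$. In this section, constants may also depend on $T$ and on the coefficients of (1.1), but never on $h$.

**Theorem 4.1.** *Under the assumptions on (1.1) stated in Section 1, there is $\lambda_0\ge0$, independent of the grid, such that*
$$\operatorname{Re}\langle GY,Y\rangle_E\le\lambda_0\|Y\|_E^2.\tag{4.2}$$
*Hence $\|e^{tG}\|_E\le e^{\lambda_0t}$ for $t\ge0$. Let $u$ be a classical solution of (1.1), and let $X(t)$ be the state of the nodal error $u-v$.*

1. *If $s\ge3$ is an integer, $A\in C^{s-1}(\overline\Omega)$ and $u\in C([0,T];C^s(\overline\Omega))$, then*
$$\max_{0\le t\le T}\|X(t)\|_E\le C_sh^{s-2}\max_{0\le t\le T}\|u(t)\|_{C^s}.$$
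2. *If $A$ and $u(t,\cdot)$ are analytic and bounded, uniformly in $t$, in a fixed complex neighborhood of $\overline\Omega$, then $\max_t\|X(t)\|_E=O(e^{-c/\sqrt h})$ for some $c>0$.*

*Proof.* For $v,p\in V_h$, identity (2.3) gives
$$\langle\mathcal L_hv,p\rangle=\langle A\nabla_hv,\nabla_hp\rangle+\langle\mathbf c\cdot\nabla_hv+a_6v,p\rangle.$$
The norm is diagonal, so the first form on the right is Hermitian and $\langle A\nabla_hv,\nabla_hv\rangle\ge c\|\nabla_hv\|^2$. In Case 1,
$$\beta_2\operatorname{Re}\langle GY,Y\rangle_E\le-c\|\nabla_hv\|^2+C\big(\|\nabla_hv\|+\|v\|\big)\|v\|\le C\|v\|^2.$$
In Case 2 the terms containing $A$ cancel, leaving
$$\operatorname{Re}\langle GY,Y\rangle_E=\operatorname{Re}\langle v-\mathbf c\cdot\nabla_hv-a_6v-\beta_2p,\ p\rangle\le C\|Y\|_E^2.$$
This proves (4.2).

The error belongs to $V_h$, has zero initial data, and satisfies (4.1) with right-hand side
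$$\mathcal T=\mathcal L_hu-\mathcal Lu=-\nabla_h\cdot\big(A(\nabla_hu-\nabla u)\big)-(\nabla_h-\nabla)\cdot(A\nabla u)+\mathbf c\cdot(\nabla_hu-\nabla u).$$
Apply parts 2 and 3 of Theorem 3.3 on each grid line. The three terms are at most $C_s\|u(t)\|_{C^s}$ times $h^{-1}h^{s-1}$, $h^{s-2}$ and $h^{s-1}$, respectively. In the analytic case, parts 2 and 4, applied in a smaller neighborhood, give $\|\mathcal T\|=O(e^{-c/\sqrt h})$. Duhamel's formula completes the proof. ∎

**Proposition 4.2.** *Let $s\ge3$, and consider the heat or wave equation on a uniform grid. Every method that samples $f$ only at the spatial nodes has, for small $h$, a worst-case nodal error of at least $c_sh^{s-2}$ over solutions in the unit ball of $C^s([0,T]\times\overline\Omega)$.*

*Proof.* Let $\mathcal P$ be the heat or wave operator. Take $u_0=t^4\chi(x,y)$ with $0\ne\chi\in C_c^\infty(\Omega)$, and put
$$u_1=h^{s-2}u_0,\qquad u_2=-\frac{h^s}{2\pi^2}\sin^2\Big(\frac{\pi(x+1)}h\Big)\mathcal Pu_0.$$
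Both functions have zero initial and boundary data, and their $C^s$ norms are bounded independently of $h$. At the nodes, $\mathcal Pu_1=\mathcal Pu_2$ while $u_1-u_2=h^{s-2}u_0$. After a common normalization, the method returns the same answer for both. ∎

**Remark 4.3.** By (3.2), the BRI has Lebesgue constant at most $\sqrt{n+1}$. Since it reproduces polynomials of degree $c\sqrt n$, it converges uniformly like $e^{-c\sqrt n}$ for analytic functions. This is the limit found by Platte, Trefethen and Kuijlaars [17]. They show that reconstructing all functions analytic in a fixed neighborhood from equispaced samples at a rate $e^{-cn^\tau}$, $1/2<\tau\le1$, forces condition numbers of at least $e^{c'n^{2\tau-1}}$.

### 4.2. Discretization in space and time

Assume that the boundary data are zero. Transplant a $(\theta,h_t)$-grid with $h_t\le h_0$ affinely to nodes $0=t_0<\dots<t_N=T$. Let $D_t$ and $\mu_j^t$ be the transplanted matrix and quadrature weights of Theorem 3.3. We impose the initial state $Y^{\rm in}$ by a penalty, as in [16]. With $\lambda=\lambda_0+1$, the unknowns $\tilde Y_j\approx e^{-\lambda t_j}Y(t_j)$ solve
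$$(D_t\tilde Y)_j+(\lambda-G)\tilde Y_j+\frac{\delta_{j0}}{\mu_0^t}\big(\tilde Y_0-Y^{\rm in}\big)=e^{-\lambda t_j}F(t_j),\qquad0\le j\le N,\tag{4.3}$$
where $\delta_{j0}$ is the Kronecker symbol.

**Theorem 4.4.** *For zero boundary data and all $h,h_t\le h_0$, system (4.3) has a unique solution. Let $Y_u$ be the state of the nodal values of $u$, and put $X_j=e^{-\lambda t_j}Y_u(t_j)-\tilde Y_j$. If $s\ge3$ is an integer, $A\in C^{s-1}(\overline\Omega)$ and $u\in C^s([0,T]\times\overline\Omega)$, then*
$$\Big(\|X_N\|_E^2+\sum_j\mu_j^t\|X_j\|_E^2\Big)^{1/2}\le C_s\big(h^{s-2}+h_t^{s-2}\big)\|u\|_{C^s}.$$
*If $A$ and $u$ are analytic in neighborhoods of $\overline\Omega$ and $[0,T]\times\overline\Omega$, the left side is $O(e^{-c/\sqrt h}+e^{-c/\sqrt{h_t}})$.*

*Proof.* Let $\mathcal K$ be the linear part of the left side of (4.3). For any $X$, (2.3) and (4.2) give
$$\operatorname{Re}\sum_j\mu_j^t\langle(\mathcal KX)_j,X_j\rangle_E\ge\tfrac12\|X_N\|_E^2+\tfrac12\|X_0\|_E^2+\sum_j\mu_j^t\|X_j\|_E^2.$$
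Hence $\mathcal K$ is invertible, and
$$\|X_N\|_E^2+\sum_j\mu_j^t\|X_j\|_E^2\le\sum_j\mu_j^t\|(\mathcal KX)_j\|_E^2.$$
For the error, $\mathcal KX$ is the sum of $(D_t-\partial_t)(e^{-\lambda t}Y_u)$ and a term bounded by $C\|\mathcal T(t_j)\|$. The latter was estimated in the proof of Theorem 4.1.

Theorem 3.3 with $s=1$ gives $\|\nabla_hg\|\le C\|g\|_{C^1}$. Thus the time derivatives of $Y_u$ up to order $s-1$ are bounded in $\|\cdot\|_E$ by $C\|u\|_{C^s}$. In the analytic case, $Y_u$ is likewise bounded in a complex neighborhood of $[0,T]$, uniformly in $h$. Theorem 3.3 and Remark 3.8 now bound the remaining term. ∎

## 5. Instability of the Floater–Hormann weights

The Floater–Hormann weights of degree $d\le n$ are defined by [4]
$$b(z)=\sum_{s=0}^{n-d}\frac{(-1)^s}{(z-x_s)\cdots(z-x_{s+d})}.\tag{5.1}$$
Let the nodes be equispaced with spacing $h$. We write $T_{xx}$ for the block $1\le i,j\le n-1$ of either of two matrices: $(\varphi_j''(x_i))$, which is used in [13], or $D^2$, which corresponds to (4.1). Put $\eta_k=\sum_{j=1}^k1/j$, with $\eta_0=0$.

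**Theorem 5.1.** *There is $\nu\in\mathbb C$ such that, for either choice of $T_{xx}$, the matrix $h^2T_{xx}$ has an eigenvalue*
$$\eta_d^2-2\eta_d\big(\nu+o(1)\big)$$
*as $d\to\infty$, uniformly in $n\ge d$. In particular, there is $d_0$ such that for all $n\ge d\ge d_0$, the matrix $T_{xx}$ has an eigenvalue with real part at least $(\log d)^2/(2h^2)$.*

The tensor square of the eigenvector gives a solution of the semidiscrete heat equation on $\Omega$ that grows at least like $\exp(t\log^2d/h^2)$. For the wave equation, the growth is at least $\exp(t\log d/h)$.

We rescale the nodes to $x_j=j$. Near the boundary, the limit will be the operator
$$\mathcal N=\operatorname{diag}(\eta_i)+H\quad\text{on }\ell^2(\{1,2,\dots\}),$$
where $H_{ij}=1/(i-j)$ for $i\ne j$. Since $\|H\|_2\le\pi$ and $\eta_i\to\infty$, this operator has compact resolvent. It is not normal, so the existence of an eigenvalue needs proof.

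**Lemma 5.2.** *The operator $\mathcal N$ has an eigenvalue.*

*Proof.* For $s\ge0$, the products $P_n(s)=\prod_{j\le n}(1+s/j)e^{-s/j}$ decrease to $P(s)=e^{-\gamma_Es}/\Gamma(1+s)$, where $\gamma_E$ is Euler's constant. We first show that the entire function
$$E(z)=\int_0^\infty e^{zs}P(s)\,ds$$
has a zero. The classical theorems used for this can be found in [10].

Suppose that $E=e^\Phi$ with $\Phi$ entire. Stirling's formula gives $\log E(a)\asymp e^a$ as $a\to+\infty$. Since $|E(z)|\le E(|z|)$, the Borel–Carathéodory inequality shows that $\Phi$ has exponential type.

If $\pm\operatorname{Im}z\ge2$, Stirling's formula allows us to rotate the path of integration to $\pm i[0,\infty)$, where $|P(s)|\le e^{\pi|s|/2}$. So $\operatorname{Re}\Phi$ is bounded above in these two half-planes. Carathéodory's inequality for a half-plane gives $|\Phi(z)|\le C(1+|z|)^2$ for $|\operatorname{Im}z|\ge3$. The Phragmén–Lindelöf principle extends this bound to the strip between them. Thus $\Phi$ is a polynomial, which contradicts $\log E(a)\asymp e^a$.

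Let $E(\nu)=0$. The functions $E_n(z)=\int_0^\infty e^{zs}P_n(s)\,ds$, defined for $\operatorname{Re}z<\eta_n$, converge locally uniformly to $E$. By Hurwitz's theorem they have zeros $\nu_n\to\nu$. Put $\lambda_n=\nu_n-\eta_n$ and
$$p(x)=\int_0^\infty e^{\lambda_ns}\prod_{j=1}^n\Big(1+\frac{s-x}j\Big)ds.$$
This polynomial has degree $n$ and satisfies
$$p(0)=0,\qquad p'(x)-\lambda_np(x)=\prod_{j=1}^n\Big(1-\frac xj\Big).$$
So $\lambda_n$ is an eigenvalue of the polynomial differentiation matrix on $0,\dots,n$ with row and column $0$ deleted. The diagonal entries of that matrix are $\eta_i-\eta_{n-i}$. By (2.2), $\nu_n$ is an eigenvalue of
$$H+\operatorname{diag}(\eta_i+\eta_n-\eta_{n-i})_{i=1}^n.$$
The corresponding unit eigenvectors satisfy $\sum_i\eta_i^2|v_i|^2\le(\pi+|\nu_n|)^2$. A subsequence therefore converges in $\ell^2$, and its limit satisfies $\mathcal Nv=\nu v$. ∎

*Proof of Theorem 5.1.* Put $\Lambda=\eta_d$. All limits are taken along sequences with $d\to\infty$ and $n\ge d$.

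*Step 1: the entries.* Define
$$\gamma_i=\sum_{j\ne i}\frac{w_j/w_i}{i-j},\qquad\kappa_i=\sum_{j\ne i}\frac{w_j/w_i}{(i-j)^2},$$
so that $\xi b(i+\xi)/w_i=1+\gamma_i\xi-\kappa_i\xi^2+O(\xi^3)$. With $\gamma=\operatorname{diag}(\gamma_i)$, we have $WD^2W^{-1}=(H-\gamma)^2$. The formulas of [18] for second derivatives read
$$\frac{w_i}{w_j}\varphi_j''(i)=-\frac{2\gamma_i}{i-j}-\frac2{(i-j)^2}\quad(j\ne i),\qquad\varphi_i''(i)=2\gamma_i^2+2\kappa_i.$$

The term $s=i-k$ of (5.1) has a pole at $i$ when $\max(0,i-n+d)\le k\le\min(i,d)$. Its expansion at $z=i+\xi$ is
$$\frac{(-1)^{d+i}}{d!\,\xi}\binom dk\Big(1+g_k\xi+\tfrac12(g_k^2+e_k)\xi^2+\cdots\Big),$$
where $g_k=\eta_{d-k}-\eta_k$ and $0\le e_k\le\pi^2/3$. Give $k$ a probability proportional to $\binom dk$ on this range. Then $\gamma_i$ is the mean of $g_k$, so $|\gamma_i|\le\Lambda$. If $\sigma_i^2$ is the variance of $g_k$, then $\varphi_i''(i)=\gamma_i^2-\sigma_i^2+O(1)$.

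Restricting all matrices to the interior nodes, we obtain in operator norm
$$\mathcal N_d:=\frac{\Lambda^2-WT_{xx}W^{-1}}{2\Lambda}=\operatorname{diag}(V_i)+K+O(1/\Lambda),$$
where
$$V_i=\frac{\Lambda^2-\gamma_i^2+\sigma_i^2}{2\Lambda},\qquad K=\frac{\gamma H}\Lambda.$$
For $D^2$ the same holds with $\sigma_i^2$ omitted and $K=(\gamma H+H\gamma)/(2\Lambda)$. In both cases $\|K\|_2\le\pi$, $K_{ii}=0$ and $|K_{ij}|\le1/|i-j|$.

For fixed $i$, the event $k=i$ has probability $1-O(1/d)$. Hence $\gamma_i=\Lambda-\eta_i+o(1)$ and $\sigma_i^2=o(1)$, which gives
$$V_i\to\eta_i,\qquad K_{ij}\to H_{ij}\qquad\text{for fixed }i,j.\tag{5.2}$$

Now fix $r$, and let $r\le i\le n-r$ and $d\ge2r$. The range of $k$ meets $[r,d-r]$, where $|g_k|\le\Lambda-\eta_r$. The probability that $k$ lies outside this interval is at most $2\sum_{k<r}\binom dk/\binom dr=O(1/d)$. Therefore
$$V_i\ge\tfrac12(\Lambda-|\gamma_i|)\ge\tfrac12\eta_r-o(1)\qquad\text{uniformly for }r\le i\le n-r.\tag{5.3}$$

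*Step 2: approximate eigenvectors.* Suppose that unit vectors $v^{(d)}$ satisfy $(\mathcal N_d-z_d)v^{(d)}\to0$, with $z_d\to z$. We claim that $z$ is an eigenvalue of $\mathcal N$.

The sums $\sum_iV_i^2|v_i^{(d)}|^2$ are bounded. By (5.3), for a fixed large $r$, at least half of the squared norm of $v^{(d)}$ eventually lies within $r$ indices of the two ends. The matrix $\mathcal N_d$ commutes with the reflection $i\mapsto n-i$, so we may assume that a quarter lies in the first $r$ entries. A subsequence then has a nonzero weak limit $v\in\ell^2$. By (5.2) and dominated convergence, each row of $K$ converges in $\ell^2$. Passing to the limit row by row gives $\mathcal Nv=zv$.

*Step 3: persistence of the eigenvalue.* Let $\mathcal Nv=\nu v$ with $\|v\|_2=1$, as provided by Lemma 5.2. Take an arbitrarily small closed disc centered at $\nu$ that contains no other eigenvalue of $\mathcal N$. Suppose that, along some sequence, $\mathcal N_d$ has no eigenvalue in this disc.

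By Step 2, the resolvents of $\mathcal N_d$ are uniformly bounded on the boundary circle. The maximum principle then gives $\|(\mathcal N_d-\nu)^{-1}\|_2\le C$. Let $v^r$ be the truncation of $v$ to its first $r$ entries. By (5.2) and dominated convergence,
$$\|v^r\|_2\le C\lim_{d\to\infty}\|(\mathcal N_d-\nu)v^r\|_2=C\|(\mathcal N-\nu)v^r\|_2.$$
As $r\to\infty$, the left side tends to $1$ and the right side tends to $0$. This contradiction shows that $\mathcal N_d$ has an eigenvalue $\nu+o(1)$, which is the assertion. ∎

**Remark 5.3.** The proof gives no numerical value for $d_0$. It says nothing about small blending degrees, such as the value $d=5$ in the experiments of [13].

## 6. Conclusions

A BRI sums by parts in a diagonal norm precisely when its denominator is a spectral factor of a quadrature remainder. On sufficiently fine quasi-uniform grids, this leads to a collocation method for (1.1) that is energy stable, attains the optimal order $h^{s-2}$ for every integer $s\ge3$, and converges root-exponentially for analytic problems. The change of weights is essential, since Floater–Hormann weights of large degree are unstable with either second-derivative matrix.

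The results are theoretical. We have not optimized $h_0$ or the error constants. The weights can be obtained from a linear feasibility problem and a polynomial factorization, but we have not studied the conditioning of these steps. Their reliable computation, and preconditioners for (4.3) in the spirit of [13], remain to be investigated.
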